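# Narrowing Action Choices with an Accurate AI Makes Sequential Decisions Nearly Bayes-Optimal under High-Dimensional Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision support system can improve human sequential decisions by restricting which actions the human may take, without asking the human to judge when an AI agent should be trusted. How much does it lose compared with combining everything the human and the agent know by Bayes' rule? We study this question for actions in $\mathbb R^d$ and squared loss. The human perceives the best action through independent Gaussian noise of known level $\sigma$ and takes the closest allowed action. The environment is known but otherwise arbitrary, and the system sees the human's past actions but not their perceptions.

Suppose the agent's recommendation is always within $M$ of the best action, where $M^2\ge\sigma^2\sqrt d$. For any $\eta\in(0,1]$, we construct action sets whose average loss, over any horizon, exceeds that of an ideal Bayesian observer by $O(M^4/(\eta\sigma^2d))$. The observer follows the same trajectory, knows all past perceptions exactly, and sees the current one with noise $(1+\eta)\sigma$. For fixed $\eta\le1/2$, large $d$ and $M^2\le10^{-4}\sigma^2d$, this order is optimal, whereas thresholding the agent's expected reward can lose $\Omega(M^2)$. If instead the environment has $d$ independent, bounded coordinates that the actions do not affect, the excess loss is $o(\sigma^2d)$ for fixed $\eta$, however inaccurate the agent is.

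## 1 Introduction

A human who knows things that an AI agent does not can, in principle, team up with the agent to outperform both. The usual yardstick for such a team is a Bayesian decision maker who pools the two sources of information (Guo et al., 2024; Amin et al., 2026). A human who merely receives advice has to carry out this pooling on their own.

Decision support based on sets removes that burden: the system offers a set of options and the human picks one (Straitouri et al., 2023; Straitouri and Gomez-Rodriguez, 2024). Recently, Straitouri et al. (2025) extended the idea to sequential tasks. They threshold an agent's valuations, tune a single threshold with a bandit algorithm, and find in a human subject study that the team beats both of its members. They leave open how to adapt the level of agency to the state, how to handle continuous actions, and what determines the degree of complementarity.

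There are two reasons to expect narrowing to fall well short of the Bayesian yardstick. First, a set can only allow or forbid an action, and cannot make it count as somewhat less likely. Second, a restriction hides what the human would have liked to do, and thus deprives the system of information it needs later. In this work, we show that both obstacles can be overcome in high dimensions.

**Our contributions.** We consider squared loss and a human who takes the allowed action closest to a Gaussian perception of the best one. Our benchmark is a Bayesian observer who reads the human's perceptions along the same trajectory, with the current one made noisier by a factor $1+\eta$.

- In any known environment, we construct history-dependent action sets that nearly match this observer when the agent is accurate (Theorem 1). If the agent's loss is always at most $M^2\ge\sigma^2\sqrt d$, the excess loss for fixed $\eta$ has order at most
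$$\frac{(\text{worst-case loss of the AI agent})^2}{\text{loss of the unassisted human}}=\frac{M^4}{\sigma^2d}.$$
- We show that this order cannot be improved when $\eta\le1/2$, $d$ is large and $M^2\le10^{-4}\sigma^2d$ (Theorem 3). In the same example, thresholding the agent's expected reward loses order $M^2$, even with a state-dependent threshold.
- For bounded, independent coordinates that the actions do not affect, we remove the need for an accurate agent (Theorem 2).

Our action sets are unions of small balls, and the balls address both obstacles. Their radii act as prices, which lets a hard constraint imitate a prior. Moreover, the point that the human picks on a ball reveals all but one coordinate of their perception.

**Further related work.** Our work relates to decision support with sets, delegation, and estimation from coarse observations.

For one-shot classification, De Toni et al. (2024) show that optimal prediction sets need not be threshold sets and are hard to compute. Donahue et al. (2024) study when shortlists achieve complementarity under noisy rankings. Nalisnick et al. (2026) show that deferring to a human can incur excess risk relative to combining predictions when the human has private information. We are not aware of earlier bounds on the gap between action sets and Bayesian pooling in sequential tasks.

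Choosing a set for an informed agent is the delegation problem of Holmström (1984). Distorting actions as a substitute for payments is a known idea there (Koessler and Martimort, 2012; Amador and Bagwell, 2013). So is the near-efficiency of one constraint on many independent decisions (Jackson and Sonnenschein, 2007; Frankel, 2016), which Theorem 2 resembles. Those works concern misaligned preferences, whereas our human is aligned but noisy and ignores the prior.

In statistical terms, our human computes a constrained least squares estimate, which can be far from optimal for a given constraint (Chatterjee, 2014; Prasadan and Neykov, 2024). We use the observation of Gribonval (2011) that a Gaussian posterior mean solves a penalized least squares problem. Our radii define an additively weighted Voronoi diagram (Aurenhammer, 1991), and they enter the human's objective as the penalty does in the square-root lasso (Belloni et al., 2011).

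Finally, coarse actions are known to slow or stop learning (Banerjee, 1992; Vives, 1993). Estimation from adaptively chosen signs has been analyzed for linear Gaussian and location models (Ribeiro et al., 2006; Kipnis and Duchi, 2022). We handle arbitrary processes by combining the I-MMSE identity (Guo et al., 2005) with an information accounting in the spirit of Russo and Van Roy (2016).

## 2 Sequential Decision Making with Continuous Action Sets

We keep the causal model of Straitouri et al. (2025) and specify the human and the reward. The state evolves as $Z_{t+1}=f_Z(Z_t,A_t,U_t)$, where $\Omega=(Z_1,U_1,U_2,\dots)$ has an arbitrary distribution on a standard Borel space. The system observes $S_t=f_S(Z_t)$. The best action is $\theta_t=f_\theta(Z_t)\in\mathbb R^d$, and the human perceives
$$Y_t=\theta_t+\sigma\xi_t,$$
where the $\xi_t\sim N(0,I_d)$ are independent of each other and of $\Omega$.

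A decision support policy maps the history $F_t=(S_{1:t},A_{1:t-1})$ to a nonempty closed set $\mathcal C_t\subseteq\mathbb R^d$. The human then takes
$$A_t\in\arg\min_{a\in\mathcal C_t}|Y_t-a|$$
and receives the reward $-|A_t-\theta_t|^2$, which the system need not observe. We write $\ell_t=\mathbb E|A_t-\theta_t|^2$ for the expected loss.

The unassisted human has loss $\sigma^2d$. The AI agent on its own takes an action $c_t$, which may be any function of $F_t$. If the agent values actions by $-\mathbb E[|a-\theta_t|^2\mid F_t]$, then thresholding its valuations yields a ball centered at $\mathbb E[\theta_t\mid F_t]$.

Our benchmark is an *ideal observer* who knows $G_t=(F_t,Y_{1:t-1})$ and sees the current perception with a *handicap* $\eta\ge0$. Its loss is
$$\ell_t^*(\eta)=\mathbb E\,\big|\theta_t-\mathbb E[\theta_t\mid G_t,\ \theta_t+(1+\eta)\sigma\xi_t]\big|^2 .$$
Every policy satisfies $\ell_t\ge\ell_t^*(0)$.

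In general, $\ell_t^*$ is evaluated along the trajectory that the policy generates. However, suppose that $\theta_t=g_t(F_t)+w_t$ for known functions $g_t$, and that the actions do not affect the process $(S_t,w_t)$. Subtracting $g_t$ from each perception shows that $\ell_t^*$ then does not depend on the policy. In this case, $\ell_t^*(0)$ is the smallest loss attainable by any way of combining the observations $S_{1:t}$ and $Y_{1:t}$, including advice, deferral and direct reporting.

Throughout, $|\cdot|$ is the Euclidean norm, logarithms are natural, and $K$ denotes an absolute constant that may change between occurrences, unless stated otherwise.

## 3 A Pricing Algorithm to Construct Nearly Optimal Action Sets

In the construction and in all proofs, we choose units so that $\sigma=1$. All proofs are in Appendix A.

Consider first a single decision. Let $\mu$ be a distribution on the ball of radius $M$ around the origin, and let $s>1$. For $y\in\mathbb R^d$, define a posterior, its mean and its *price* by
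$$\nu_y(dx)\propto e^{-|y-x|^2/2s^2}\mu(dx),\qquad a_y=\mathbb E_{\nu_y}[x],\qquad p_y=\mathbb E_{\nu_y}|x-a_y|^2+2s^2\,\mathrm{KL}(\nu_y\|\mu).$$

**Proposition 1.** *Let $\theta,\xi,y,z\in\mathbb R^d$, let $Y=\theta+\xi$, and suppose $|z-(\theta+s\xi)|\le\epsilon$. Then*
$$(s-1)\big(|a_y-\theta|^2-|a_z-\theta|^2\big)\le\big(s|Y-a_y|^2+p_y\big)-\big(s|Y-a_z|^2+p_z\big)+4M\epsilon .$$

In words, a human who paid $p_y/s$ for the action $a_y$ would do at least as well as the Bayes rule at noise level $s$, for every realization of the noise. The guarantee also survives errors in the prices.

Our system cannot charge prices, but it can offer discounts. If the perception is at distance about $\sqrt d$ from an action, replacing the action by a ball of radius $r$ lowers its squared distance by about $2r\sqrt d$. We will see that this changes the loss only at second order. Algorithm 1 uses such discounts, with $\Lambda=M^2+\log(ed)$.

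> **Algorithm 1: Priced action set**
>
> **Input:** the conditional law of $\theta_t$ given $F_t$, the recommendation $c_t$, and parameters $M\ge0$, $s\in(1,2]$.
>
> 1. Move the origin to $c_t$. Let $\mu$ be the input law conditioned on $|\theta_t|\le M$, or the point mass at $0$ if this event has probability zero.
> 2. Let $\Gamma$ be a fixed finite $d^{-2}$-net of the ball of radius $5\sqrt d$.
> 3. Retain each $y\in\Gamma$ with $p_y<30\Lambda$, and set $r_y=(30\Lambda-p_y)/(2s\sqrt d)$.
> 4. Return the union of the closed balls with centers $a_y$ and radii $r_y$.

The next proposition bounds both the loss caused by this set and the information it hides.

**Proposition 2.** *Suppose $\Lambda\le d/1000$ and $\mathbb E|\theta|^2<\infty$. Run Algorithm 1 on the law of $\theta$ with recommendation $0$. The resulting set is nonempty, and its point $A$ closest to $Y=\theta+\xi$ satisfies*
$$\mathbb E|A-\theta|^2\le\mathbb E\big|\theta-\mathbb E[\theta\mid\theta+s\xi]\big|^2+\frac{K\Delta}{s-1},\qquad I(\theta;Y\mid A)\le K\Delta,$$
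*where $\Delta=\Lambda^2/d+\Lambda/\sqrt d+\mathbb E[|\theta|^2\mathbb 1\{|\theta|>M\}]$.*

Hidden information accumulates, and the environment may make it relevant much later. Nevertheless, each piece of it can hurt only once. Let
$$J_t=I(\theta_t;Y_t\mid F_t)-I(\theta_t;Y_t\mid G_t),$$
and let $m_t(s)$ and $\bar m_t(s)$ be the minimum mean squared errors of estimating $\theta_t$ from $(F_t,\theta_t+s\xi_t)$ and from $(G_t,\theta_t+s\xi_t)$, respectively. Both are nondecreasing in $s$, and $\bar m_t(1+\eta)=\ell_t^*(\eta)$.

**Proposition 3.** *Consider a deterministic policy with $\mathbb E|\theta_t-c_t|^2<\infty$ for $t\le H$. Then*
$$\sum_{t=1}^HJ_t\le\sum_{t=1}^HI(\theta_t;Y_t\mid F_t,A_t).\tag{1}$$
*Moreover, for each $t\le H$ and $\eta\in(0,1]$, some $s\in[1+\eta/2,1+\eta]$ satisfies*
$$m_t(s)-\bar m_t(s)\le12J_t/\eta.\tag{2}$$
*If $G_t$ also includes a function $W$ of $\Omega$ with $N$ possible values, the same holds with $\log N$ added to the right side of (1).*

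Together, these propositions give our main result.

**Theorem 1.** *Fix any environment, any AI agent, $M\ge0$ and $\eta\in(0,1]$. There is a deterministic decision support policy such that, for every horizon $H$,*
$$\frac1H\sum_{t=1}^H\ell_t\le\frac1H\sum_{t=1}^H\ell_t^*(\eta)+\frac K\eta\left(\frac{\Lambda^2}{\sigma^2d}+\frac{\Lambda}{\sqrt d}+\frac1H\sum_{t=1}^H\tau_t\right),$$
*where $\Lambda=M^2+\sigma^2\log(ed)$ and $\tau_t=\mathbb E[|\theta_t-c_t|^2\,\mathbb 1\{|\theta_t-c_t|>M\}]$.*

The theorem needs no Markov property, mixing or stationarity. Since one policy works for every $H$, the bound also holds for discounted averages.

To interpret it, suppose the agent is always within $M$ of the best action and $M^2\ge\sigma^2\log(ed)$. Write $\beta=M^2/(\sigma^2d)$. Then the excess loss is $O(M^2(\beta+d^{-1/2})/\eta)$. If $\beta\to0$ and $d\to\infty$, the choice $\eta=(\beta+d^{-1/2})^{1/2}$ makes both the handicap and the excess loss relative to $M^2$ vanish.

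When the agent is no better than the human, Theorem 1 says little. In this regime, independence can take the place of accuracy.

**Theorem 2.** *Let $d\ge2$ and $S_t=(S_t^1,\dots,S_t^d)$. Suppose the $d$ processes $(S_t^i,\theta_t^i)_{t\ge1}$ are independent and unaffected by the actions, with $|\theta_t^i|\le D\sigma$. For every $\eta\in(0,1]$, there is a deterministic policy such that, for every $H$,*
$$\frac1H\sum_{t=1}^H\ell_t\le\frac1H\sum_{t=1}^H\ell_t^*(\eta)+K_{D,\eta}\,\sigma^2d^{3/4}(\log d)^{1/4},$$
*where $K_{D,\eta}$ depends only on $D$ and $\eta$.*

Here each coordinate may follow an arbitrary bounded process. The policy offers small balls of equal radius around all actions whose price is below a threshold. A threshold rule thus suffices, provided it is applied to the price rather than to the expected reward.

In two common situations, the handicap can be removed.

**Proposition 4.** *(a) If the law of $\theta_t$ given $G_t$ is log-concave, then $\ell_t^*(\eta)\le(1+\eta)^2\ell_t^*(0)$. (b) If $|\theta_t-c_t|\le M$ always, then $\ell_t^*(\eta)\le\ell_t^*(0)+2\eta M^4/\sigma^2$.*

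Part (a) covers jointly Gaussian processes $(S_t,\theta_t)$ that the actions do not affect. Under the assumption of (b) with $M$ and $\sigma$ fixed, Theorem 1 with $\eta=d^{-1/4}$ comes within $O(d^{-1/4}\log d)$ of the observer with no handicap.

Finally, the system can learn the environment while it operates, without observing rewards.

**Proposition 5.** *Suppose the environment is one of $N$ known candidates, and $|\theta_t-c_t|\le M$ always holds in each. For each $H$ and $\eta\in(0,1]$, there is a randomized policy that satisfies the bound of Theorem 1 in every candidate, with an extra term $K\sigma^2\log N/(\eta H)$. Here the ideal observer knows the true environment and the policy's random draw.*

## 4 Evaluation via Lower Bounds

We now show that the leading term in Theorem 1 is a limitation of narrowing itself, and that sets more general than balls are needed to attain it.

**Theorem 3.** *There is an absolute constant $K_0$ with the following property. Whenever $K_0\sigma^2\log(ed)\le M^2\le10^{-4}\sigma^2d$, there is an environment with constant $S_t$ and independent, identically distributed $\theta_t$ satisfying $|\theta_t|\le M$ such that, for every $t$:*

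1. *$\ell_t^*(\eta)\le\sigma^2/d^2$ for all $\eta\le1/2$;*
2. *every policy, randomized or not, has $\ell_t\ge10^{-5}M^4/(\sigma^2d)$;*
3. *every policy that offers balls centered at $\mathbb E[\theta_t\mid F_t]$, with any radii, has $\ell_t\ge M^2/10$.*

Fix $\eta\in(0,1/2]$ and suppose also that $M^2\ge\sigma^2\sqrt d$. Theorems 1 and 3 then identify the worst-case excess loss of optimal narrowing, over environments in which the agent errs by at most $M$, as
$$\Theta\!\left(\frac{M^4}{\sigma^2d}\right).$$
In the environment of Theorem 3, priced action sets reduce the loss from order $M^2$ to order $\beta M^2$. No choice of state-dependent thresholds on the expected reward reduces it below $M^2/10$.

## 5 Discussion and Limitations

**Methodology.** We assume squared loss and isotropic Gaussian noise of known level, independent over time. The human neither plans ahead nor uses a prior, and resolves small differences in distance. When actions affect future information, our benchmark is an observer on the same trajectory, rather than a policy that steers toward more informative states. We have not removed the handicap in general, and we do not claim that the dependence on $\eta$, the term $\Lambda/\sqrt d$, or the exponent in Theorem 2 is optimal.

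**Evaluation.** Our results are mathematical, and the constants are not optimized. The net in Algorithm 1 has size at least exponential in $d$, so we establish what narrowing can achieve rather than an efficient implementation. Whether people respond to the radii as our model predicts is a question for a human subject study.

**Broader impact.** Small radii can steer a person's choice strongly while being hard to notice. A deployed system should disclose how its sets are shaped.

## 6 Conclusions

We have compared narrowing with Bayesian pooling in sequential tasks with high-dimensional actions and Gaussian human noise. With an accurate agent and a small handicap for the benchmark, the gap is at most of the order of the agent's squared worst-case loss divided by the human's loss, and this order is attained. In this setting, a human can obtain almost the full benefit of an AI agent without ever deciding how much to trust it.

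## References

- M. Amador and K. Bagwell. The theory of optimal delegation with an application to tariff caps. *Econometrica*, 2013.
- S. Amin, A. Bennouna, D. Huttenlocher, D. Kong, L. Lyu and A. Ozdaglar. A Bayesian framework for human-AI collaboration: complementarity and correlation neglect. arXiv:2602.14331, 2026.
- F. Aurenhammer. Voronoi diagrams: a survey of a fundamental geometric data structure. *ACM Computing Surveys*, 1991.
- K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.
- A. Banerjee. A simple model of herd behavior. *Quarterly Journal of Economics*, 1992.
- A. Belloni, V. Chernozhukov and L. Wang. Square-root lasso. *Biometrika*, 2011.
- H. Brascamp and E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *Journal of Functional Analysis*, 1976.
- S. Chatterjee. A new perspective on least squares under convex constraint. *Annals of Statistics*, 2014.
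- G. De Toni, N. Okati, S. Thejaswi, E. Straitouri and M. Gomez-Rodriguez. Towards human-AI complementarity with prediction sets. *NeurIPS*, 2024.
- K. Donahue, S. Gollapudi and K. Kollias. When are two lists better than one? *AAAI*, 2024.
- A. Frankel. Delegating multiple decisions. *American Economic Journal: Microeconomics*, 2016.
- R. Gribonval. Should penalized least squares regression be interpreted as maximum a posteriori estimation? *IEEE Transactions on Signal Processing*, 2011.
- D. Guo, S. Shamai and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory*, 2005.
- Z. Guo, Y. Wu, J. Hartline and J. Hullman. A decision theoretic framework for measuring AI reliance. *FAccT*, 2024.
- B. Holmström. On the theory of delegation. In *Bayesian Models in Economic Theory*, 1984.
- M. Jackson and H. Sonnenschein. Overcoming incentive constraints by linking decisions. *Econometrica*, 2007.
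- A. Kipnis and J. Duchi. Mean estimation from one-bit measurements. *IEEE Transactions on Information Theory*, 2022.
- F. Koessler and D. Martimort. Optimal delegation with multi-dimensional decisions. *Journal of Economic Theory*, 2012.
- E. Nalisnick, C. Zhang, S. Qian and Y. Wang. Human-AI teaming through the lens of calibration. arXiv:2606.10906, 2026.
- M. Payaró and D. Palomar. Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. *IEEE Transactions on Information Theory*, 2009.
- A. Prasadan and M. Neykov. Some facts about the optimality of the LSE in the Gaussian sequence model with convex constraint. arXiv:2406.05911, 2024.
- A. Ribeiro, G. Giannakis and S. Roumeliotis. SOI-KF: distributed Kalman filtering with low-cost communications using the sign of innovations. *IEEE Transactions on Signal Processing*, 2006.
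- D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.
- D. Slepian. The one-sided barrier problem for Gaussian noise. *Bell System Technical Journal*, 1962.
- E. Straitouri and M. Gomez-Rodriguez. Designing decision support systems using counterfactual prediction sets. *ICML*, 2024.
- E. Straitouri, S. Tsirtsis, A. Artola Velasco and M. Gomez-Rodriguez. Narrowing action choices with AI improves human sequential decisions. arXiv:2510.16097, 2025.
- E. Straitouri, L. Wang, N. Okati and M. Gomez-Rodriguez. Improving expert predictions with conformal prediction. *ICML*, 2023.
- X. Vives. How fast do rational agents learn? *Review of Economic Studies*, 1993.

## Appendix A: Proofs

We use three standard facts.

- **Gibbs variational principle.** For bounded $f$, $\log\mathbb E_\mu e^f=\max_\nu\{\mathbb E_\nu f-\mathrm{KL}(\nu\|\mu)\}$, and the maximizer is $\nu\propto e^f\mu$.
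- **Brascamp and Lieb (1976).** A distribution proportional to $e^{-g|x|^2/2}$ times a log-concave measure has covariance at most $I/g$.
- **I-MMSE (Guo et al., 2005).** Let $\mathbb E|\theta|^2<\infty$, and let $h(g)$ be the minimum mean squared error of $\theta$ given $\sqrt g\,\theta+\xi$. Then $I(\theta;\sqrt g\,\theta+\xi)=\frac12\int_0^gh$.

### A.1 Proof of Proposition 1

By the variational principle, $\nu_z$ minimizes
$$\mathbb E_\nu|z-x|^2+2s^2\,\mathrm{KL}(\nu\|\mu)\tag{3}$$
over $\nu$. At $\nu=\nu_y$, this expression equals $|z-a_y|^2+p_y$. Hence, for all $y$ and $z$,
$$-2s^2\log\mathbb E_\mu e^{-|z-x|^2/2s^2}=|z-a_z|^2+p_z\le|z-a_y|^2+p_y.\tag{4}$$
Let $Y'=\theta+s\xi$. Since $|a_y-a_z|\le2M$, replacing $z$ by $Y'$ in the two squared distances gives
$$|Y'-a_z|^2+p_z\le|Y'-a_y|^2+p_y+4M\epsilon.$$
Further, expanding the squares shows that, for every $a$,
$$s|Y-a|^2=|Y'-a|^2+(s-1)|a-\theta|^2-s(s-1)|\xi|^2.$$
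Subtracting this identity at $a=a_z$ from the identity at $a=a_y$, and using the preceding inequality, proves the proposition. ∎

We record two facts for later use. First, (4) shows that equal centers have equal prices. Second, the Jacobian of $y\mapsto a_y$ is $\mathrm{Cov}(\nu_y)/s^2$, so
$$|a_y-a_z|\le M^2|y-z|.\tag{5}$$

### A.2 Proof of Proposition 2

We start with a lemma about any finite union of balls.

**Lemma 1.** *Let $d\ge2$, and let $\mathcal C$ be a finite union of closed balls with distinct centers $a$ and radii $r_a>0$. Let $Y=\theta+\xi$ with $\mathbb E|\theta|^2<\infty$, and let $A$ be the point of $\mathcal C$ closest to $Y$. Let $b$ be the center minimizing $|Y-a|-r_a$, and put*
$$u=\frac{Y-b}{|Y-b|},\qquad X=\langle u,\theta-b\rangle.$$
*Then $I(\theta;Y\mid A)\le\mathbb EX^2/2$. If $|X|\le L$ always, then also $I(\theta;Y\mid A)\le\frac12+\log(2L+1)$.*

*Proof.* Ties between centers occur on a Lebesgue null set, so $b$ is almost surely unique. We have $A=Y$ if $Y\in\mathcal C$, and $A=b+r_bu$ otherwise.

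Moving $Y$ toward $b$ by a distance $v$ lowers $|Y-b|$ by $v$, and lowers every other $|Y-a|$ by at most $v$. Thus $b$ remains the unique minimizer along the segment from $Y$ to $b$. This has two consequences. First, $(b,u)$ is a function of $A$. Second, given $(b,u)$, the possible values of $T=|Y-b|$ form an interval starting at $0$.

Since $(b,u,T)$ determines $Y$, the first consequence gives
$$I(\theta;Y\mid A)=I(\theta;Y)-I(\theta;A)\le I(\theta;T\mid b,u).$$
In polar coordinates around $b$, the law of $T$ given $(\theta,b,u)$ is $P_X$, where
$$P_x(dT)\propto T^{d-1}e^{-T^2/2+xT}\,dT$$
on that interval. This is an exponential family in $x$. By Brascamp–Lieb, the second derivative of its log-partition function is at most $1$. Therefore $\mathrm{KL}(P_x\|P_{x'})\le(x-x')^2/2$.

For any law $Q$ that depends only on $(b,u)$, we have $I(\theta;T\mid b,u)\le\mathbb E\,\mathrm{KL}(P_X\|Q)$. Taking $Q=P_0$ proves the first bound. For the second, let $Q$ be the uniform mixture of $P_j$ over the integers $|j|\le L$. One of these integers is within $1$ of $X$, and its weight is at least $1/(2L+1)$. ∎

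We now turn to the proposition. Write $\epsilon=d^{-2}$ and $\bar r=15\Lambda/\sqrt d$, so that all radii are at most $\bar r$. Note that $\Lambda\ge1$, $d\ge1000$ and $M\le\sqrt d$.

**A good event.** Define
$$V=\log\mathbb E_{x\sim\mu}\big[e^{2\langle\xi,x\rangle}+e^{-2\langle\xi,x\rangle}\big],$$
and let $\mathcal E$ be the event that
$$|\theta|\le M,\qquad\sqrt d/2\le|\xi|\le2\sqrt d,\qquad V\le2\Lambda,\qquad|\langle\xi,\theta\rangle|\le\Lambda.$$
Fix any $\theta$ with $|\theta|\le M$. The second condition fails with probability at most $32/(9d)$, by Chebyshev's inequality. The third fails with probability at most $2/(ed)^2$, because $\mathbb Ee^V\le2e^{2M^2}$. The fourth fails with probability at most $2e^{M^2/2-\Lambda}\le2/(ed)$. Hence $\mathcal E$ fails with conditional probability at most $5/d$.

On $\mathcal E$, the variational principle shows that every $\nu$ with mean $a$ satisfies
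$$|\langle\xi,a\rangle|\le\tfrac12\mathrm{KL}(\nu\|\mu)+\Lambda.\tag{6}$$

**The Bayes action is on offer.** On $\mathcal E$, the point $Y'=\theta+s\xi$ has norm at most $5\sqrt d$. Choose $z\in\Gamma$ within $\epsilon$ of it. Let $k=\mathrm{KL}(\nu_z\|\mu)$, and let $\bar a$ be the mean of $\mu$. Comparing $\nu_z$ with $\mu$ in (3), and applying (6) to both, gives
$$2s^2k\le M^2+2\langle z,a_z-\bar a\rangle\le5M^2+4M\epsilon+2s\,(k/2+2\Lambda).$$
Since $5M^2+4M\epsilon\le5\Lambda$ and $1<s\le2$, we get $s^2k\le13\Lambda$. Thus $p_z\le M^2+26\Lambda\le27\Lambda$, and $z$ is retained. This argument applies to any fixed $\theta$ in the ball, so the action set is nonempty.

**The radii implement the prices.** Every retained $y$ has $\mathrm{KL}(\nu_y\|\mu)\le15\Lambda$. On $\mathcal E$, (6) therefore gives $|\langle\xi,a_y-\theta\rangle|\le10\Lambda$, and so
$$\big||Y-a_y|-|\xi|\big|\le\frac{\big||Y-a_y|^2-|\xi|^2\big|}{|\xi|}\le\frac{4M^2+20\Lambda}{\sqrt d/2}\le\frac{48\Lambda}{\sqrt d}.\tag{7}$$
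Let $b$, $u$ and $X$ be as in Lemma 1. Write $p_b$ and $r_b$ for the price and radius of $b$, and let $R=|Y-b|-r_b$. By (7) and $\Lambda\le d/1000$, on $\mathcal E$ we have
$$|Y-b|\ge0.45\sqrt d,\qquad R>0,\qquad|R-\sqrt d|\le\big||\xi|-\sqrt d\big|+63\Lambda/\sqrt d.$$
The definition of $b$ gives $|Y-a_z|\ge R+r_z$. Since $2\sqrt d\,(r_b-r_z)=(p_z-p_b)/s$, it follows that
$$|Y-b|^2-|Y-a_z|^2\le(2R+r_b+r_z)(r_b-r_z)\le\frac{p_z-p_b}{s}+2\bar r\big(|R-\sqrt d|+\bar r\big).$$
Proposition 1 now yields, on $\mathcal E$,
$$|b-\theta|^2\le|a_z-\theta|^2+\frac{K}{s-1}\left(\frac{\Lambda}{\sqrt d}\Big(1+\big||\xi|-\sqrt d\big|\Big)+\frac{\Lambda^2}{d}\right).\tag{8}$$
Here $\mathbb E\big||\xi|-\sqrt d\big|\le\mathbb E\big||\xi|^2-d\big|/\sqrt d\le\sqrt2$. Also, by (5),
$$|a_z-\theta|^2\le|a_{Y'}-\theta|^2+4M^3\epsilon\le|a_{Y'}-\theta|^2+4/\sqrt d.$$
Conditionally on $|\theta|\le M$, the estimate $a_{Y'}$ is the Bayes rule. Hence
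$$\mathbb E\big[|a_{Y'}-\theta|^2\mathbb 1\{|\theta|\le M\}\big]\le\mathbb E\big|\theta-\mathbb E[\theta\mid Y']\big|^2.\tag{9}$$

**The radii cost little.** On $\mathcal E$,
$$|X|=\frac{\big|\langle\xi,\theta-b\rangle+|\theta-b|^2\big|}{|Y-b|}\le\frac{14\Lambda}{0.45\sqrt d}\le\frac{32\Lambda}{\sqrt d}.$$
Since $R>0$, we have $A=b+r_bu$. Therefore
$$|A-\theta|^2=|b-\theta|^2-2r_bX+r_b^2\le|b-\theta|^2+K\Lambda^2/d.\tag{10}$$

**The remaining events.** We always have $|b|\le M$ and $|A|\le M+\bar r$. Thus both $X^2$ and $|A-\theta|^2$ are at most $8\max(M,|\theta|)^2+2\bar r^2$. Their expectations on the complement of $\mathcal E$ are consequently at most
$$40M^2/d+8\,\mathbb E[|\theta|^2\mathbb 1\{|\theta|>M\}]+2\bar r^2\le K\Delta.$$
Together with (8)–(10), this proves the loss bound. It also shows that $\mathbb EX^2\le K\Delta$, so Lemma 1 proves the information bound. ∎

### A.3 Proof of Proposition 3

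We prove the version with $W$; the other is the case of constant $W$. Let
$$\Psi_t=I(\Omega;Y_{1:t-1},W\mid F_t),$$
so that $\Psi_t\ge0$ and $\Psi_1\le\log N$. We expand one quantity in two ways.

First, $\theta_t$ is a function of $(\Omega,F_t)$, and $\xi_t$ is independent of $(\Omega,G_t)$. Hence
$$I(\Omega;Y_{1:t},W\mid F_t)=\Psi_t+I(\theta_t;Y_t\mid G_t).$$
Second, $A_t$ is a function of $(F_t,Y_t)$, and $S_{t+1}$ is a function of $(\Omega,F_t,A_t)$. Hence
$$\begin{aligned}I(\Omega;Y_{1:t},W\mid F_t)&=I(\theta_t;A_t\mid F_t)+I(\Omega,S_{t+1};Y_{1:t},W\mid F_t,A_t)\\&\ge I(\theta_t;A_t\mid F_t)+\Psi_{t+1}.\end{aligned}$$
All these terms are finite, by induction and the moment assumption. Substituting
$$I(\theta_t;A_t\mid F_t)=I(\theta_t;Y_t\mid F_t)-I(\theta_t;Y_t\mid F_t,A_t)$$
gives $J_t\le\Psi_t-\Psi_{t+1}+I(\theta_t;Y_t\mid F_t,A_t)$. Summing over $t$ proves (1).

Next, apply the I-MMSE identity conditionally on $F_t$ and on $G_t$:
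$$J_t=\frac12\int_0^1\big(m_t(g^{-1/2})-\bar m_t(g^{-1/2})\big)\,dg.\tag{11}$$
The integrand is nonnegative, because $G_t$ includes $F_t$. The interval $[(1+\eta)^{-2},(1+\eta/2)^{-2}]$ has length at least $\eta/6$. The integrand is therefore at most $12J_t/\eta$ somewhere on it, which proves (2). ∎

### A.4 Proof of Theorem 1

If $\Lambda>d/1000$, offer $\{c_t\}$. Then $\ell_t\le M^2+\tau_t\le1000\Lambda^2/d+\tau_t$, as required.

Otherwise, run Algorithm 1 at every step with $s=1+\eta/2$. Its output is a measurable function of the conditional law of $\theta_t$, since $\Gamma$ is fixed and finite. We may assume that $\tau_1,\dots,\tau_H$ are finite, as the claim is otherwise trivial.

Let $\Delta_t=\Lambda^2/d+\Lambda/\sqrt d+\tau_t$. Applying Proposition 2 conditionally on $F_t$ and averaging gives
$$\ell_t\le m_t(1+\eta/2)+K\Delta_t/\eta,\qquad I(\theta_t;Y_t\mid F_t,A_t)\le K\Delta_t.$$
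By (2) and the monotonicity of $m_t$ and $\bar m_t$,
$$m_t(1+\eta/2)\le\ell_t^*(\eta)+12J_t/\eta.$$
By (1), $\sum_{t\le H}J_t\le K\sum_{t\le H}\Delta_t$. Summing the loss bounds proves the theorem. ∎

### A.5 Proof of Theorem 2

In this proof, $K$ may depend on $D$ and $\eta$. Assume without loss of generality that $D\ge1$, and put $M=D\sqrt d$.

We construct the policy recursively. Suppose it is defined before time $t$. This determines $J_t$, and we fix $s\in[1+\eta/2,1+\eta]$ satisfying (2). By (11), $J_t\le M^2/2\le Kd$.

We drop the index $t$ from $\theta_t$, $\xi_t$ and $Y_t$, and write $Y'=\theta+s\xi$. Let $(a^F,p^F)$ be the mean and price at $y=Y'$ when $\mu$ is the law of $\theta$ given $F_t$. Define $(a^G,p^G)$ in the same way from $G_t$.

**The price concentrates.** Past actions are functions of past observations and perceptions. Thus the law of $\theta$ given $G_t$ is a product, whose $i$-th factor depends only on $(S^i_{1:t},Y^i_{1:t-1})$. It follows that $p^G$ is a sum of $d$ independent one-dimensional prices.

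In each coordinate, the log-density of the posterior relative to the prior is at most $(4D|Y'^i|+D^2)/(2s^2)$. The $i$-th price therefore lies between $0$ and $2D^2+4D|Y'^i|$. With $\bar p=\mathbb Ep^G$, we obtain
$$\mathbb E|p^G-\bar p|\le K\sqrt d.$$

Let $q^F$ and $q^G$ be the conditional densities of $Y'$ given $F_t$ and $G_t$. By the equality in (4),
$$p^F-p^G=2s^2\log\frac{q^G(Y')}{q^F(Y')}+|Y'-a^G|^2-|Y'-a^F|^2.$$
The expectation of the logarithm equals $I(\theta;Y'\mid F_t)-I(\theta;Y'\mid G_t)$. This is the expression in (11) with the integral restricted to $[0,s^{-2}]$, so it is at most $J_t$. The negative part of the logarithm has expectation at most $\mathbb E[q^F(Y')/q^G(Y')]\le1$. Its absolute value therefore has expectation at most $J_t+2$.

Further, $\mathbb E|a^F-a^G|^2=m_t(s)-\bar m_t(s)\le KJ_t$. By Cauchy–Schwarz, the difference of squared distances has expected absolute value at most $K\sqrt{dJ_t}$. Since $J_t\le Kd$, we conclude that
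$$w:=1+\mathbb E|p^F-\bar p|\le K\sqrt{d(1+J_t)}\le Kd.\tag{12}$$

**The action set.** Let $B=\sqrt{dw}$ and $\epsilon=1/(12M^3)$. Fix a finite $\epsilon$-net inside the ball of radius $5M$. Using the law of $\theta$ given $F_t$, retain the net points with $p_y\le\bar p+B+1$, and offer the balls of radius $1/M$ around their centers $a_y$. If no point is retained, offer the ball of radius $1/M$ around $0$.

Consider the event that $|\xi|\le2\sqrt d$ and $p^F\le\bar p+B$. It fails with probability at most $1/d+w/B$. On this event, $|Y'|\le5M$, so there is a net point $z$ within $\epsilon$ of $Y'$. Using (4) in both directions, together with (5),
$$|p_z-p^F|\le12M\,|a_z-a^F|\le12M^3\epsilon=1.$$
Thus $z$ is retained. Since all radii are equal, the center $b$ of Lemma 1 satisfies $|Y-b|\le|Y-a_z|$. Proposition 1 gives
$$(s-1)\big(|b-\theta|^2-|a_z-\theta|^2\big)\le p_b-p_z+1\le B+3+|p^F-\bar p|.$$
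Moreover, $|a_z-\theta|^2\le|a^F-\theta|^2+1$ by (5), and $|A_t-\theta|^2\le|b-\theta|^2+5$ because $|A_t-b|\le1/M$. Off the event, $|A_t-\theta|^2\le9M^2$. Using (12) and then (2),
$$\ell_t\le m_t(s)+K\Big(B+w+\frac{dw}{B}\Big)\le m_t(s)+K\sqrt{dw}\le\ell_t^*(\eta)+Kd^{3/4}(1+J_t)^{1/4},$$
where the last step also uses $J_t\le Kd$.

**Summing over time.** The second bound of Lemma 1, with $L=2M$, gives $I(\theta_t;Y_t\mid F_t,A_t)\le K\log d$. By (1), the average of $J_1,\dots,J_H$ is at most $K\log d$. Jensen's inequality completes the proof. ∎

### A.6 Proof of Proposition 4

Condition on $G_t$. Let $h(g)$ be the minimum mean squared error at signal-to-noise ratio $g$, and let $\Sigma_g$ be the posterior covariance. It is known that $h'(g)=-\mathbb E\operatorname{tr}(\Sigma_g^2)$ (Payaró and Palomar, 2009).

In case (a), Brascamp–Lieb gives $\Sigma_g\preceq I/g$, so $h'\ge-h/g$. Hence $g\,h(g)$ is nondecreasing, and $h((1+\eta)^{-2})\le(1+\eta)^2h(1)$.

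In case (b), $\operatorname{tr}(\Sigma_g^2)\le(\operatorname{tr}\Sigma_g)^2\le M^4$, and the interval $[(1+\eta)^{-2},1]$ has length at most $2\eta$.

Averaging over $G_t$ proves both claims. ∎

### A.7 Proof of Proposition 5

Let $\lambda$ be a distribution over the candidates. Consider the environment that first draws a candidate $W\sim\lambda$ and then follows it. Repeat the proof of Theorem 1 in this environment, with $W$ included in $G_t$. By Proposition 3, the only change is an extra term $12\log N/(\eta H)$.

Let $v_\lambda\in\mathbb R^N$ list the average excess losses of the resulting policy in the $N$ candidates. On histories that have probability zero under the mixture, we let the policy offer $\{c_t\}$, so these vectors are bounded. We have shown that $\langle\lambda,v_\lambda\rangle\le E$ for every $\lambda$, where $E>0$ is the excess term of Theorem 1 plus the extra term.

By the minimax theorem, the closed convex hull of the vectors $v_\lambda$ contains a point whose coordinates are all at most $E$. Some finite convex combination thus has all coordinates at most $2E$. Drawing one of the corresponding policies at the start proves the claim. ∎

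### A.8 Proof of Theorem 3

Taking $K_0$ large ensures that $M$ and $d$ are large. Let $n=\lfloor e^{M^2/5}\rfloor$.

A spherical cap $\{v:\langle v,v_0\rangle>0.01\}$ has normalized measure at most $e^{-d/20000}$ (Ball, 1997, Lemma 2.2). Since $M^2\le10^{-4}d$, a greedy choice gives vectors $x_1,\dots,x_n$ of norm $M$ with $\langle x_i,x_j\rangle\le0.01M^2$ for $i\ne j$.

Independently at each step, let $\theta_t=0$ with probability $1/2$, and let $\theta_t=x_i$ with probability $1/(2n)$ for each $i$. The past and the policy's randomness are independent of $(\theta_t,\xi_t)$, so it suffices to analyze one decision with a fixed set $\mathcal C$.

**Part 1.** Given an observation $y$ with noise level at most $3/2$, output $x_i$ if $i$ is the only index with $\langle y,x_i\rangle\ge0.97M^2$, and output $0$ otherwise. By the Gaussian tail bound, the error probability is at most
$$e^{-0.03^2M^2/4.5}+n\,e^{-0.96^2M^2/4.5}\le2e^{-M^2/5000}.$$
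The loss is thus at most $8M^2e^{-M^2/5000}$, which is at most $d^{-2}$ for large $K_0$.

**Part 2.** Let $\gamma=10^{-5}$ and $r=4\sqrt\gamma\,M^2/\sqrt d$. Suppose that the loss is less than $\gamma M^4/d=r^2/16$. Then the set $\mathcal I$ of indices $i$ with $\operatorname{dist}(x_i,\mathcal C)\le r$ has at least $7n/8$ elements. Also, by Markov's inequality, $|A|\le r$ with probability at least $7/8$ given $\theta=0$.

Slepian's inequality (Slepian, 1962) states that the maximum of centered, unit-variance Gaussians decreases stochastically when their covariances increase. Therefore $\max_{i\in\mathcal I}\langle\xi,x_i\rangle/M$ stochastically dominates
$$0.1\,g_0+\sqrt{0.99}\,\max_{i\in\mathcal I}g_i,$$
where the $g_i$ are independent standard Gaussians. This variable is $(\sqrt{0.396}+o(1))M$ in probability as $M\to\infty$, and $\sqrt{0.396}>0.62$. Hence, with probability at least $7/8$, some $i\in\mathcal I$ has $\langle\xi,x_i\rangle\ge0.6M^2$. Finally, $|\xi|\le2\sqrt d$ with probability at least $3/4$.

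Given $\theta=0$, these three events occur together with positive probability. When they do,
$$|\xi|-|\xi-x_i|=\frac{2\langle\xi,x_i\rangle-M^2}{|\xi|+|\xi-x_i|}\ge\frac{0.2M^2}{4\sqrt d}>2r.$$
On the other hand,
$$|\xi|-r\le|\xi-A|=\operatorname{dist}(\xi,\mathcal C)\le|\xi-x_i|+r,$$
which is a contradiction.

**Part 3.** Let $\mathcal C$ be a ball of radius $r$ centered at $c=\mathbb E\theta$, so that $|c|\le M$. Let $\Pi$ be the projection onto $\mathcal C$. With probability at least $1/2$, we have $|\xi-c|\ge\sqrt d/2\ge50M$. We work on this event.

If $r\ge2M$, then $|\Pi(\xi)-c|\ge2M$, and so $|\Pi(\xi)|\ge M$. The case $\theta=0$ alone then contributes at least $M^2/4$ to the loss.

If $r<2M$, then both $\xi$ and $\xi+x_i$ lie outside the ball, and
$$|\Pi(\xi+x_i)-\Pi(\xi)|\le\frac{2rM}{|\xi-c|}\le\frac M{10}.$$
By the triangle inequality, $|\Pi(\xi)|+|\Pi(\xi+x_i)-x_i|\ge0.9M$. The sum of the squares of these two errors is therefore at least $0.4M^2$ for every $i$. The loss is half the expectation of this sum for a uniformly random $i$, so it is at least $M^2/10$. ∎
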